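\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\Sta}{\operatorname{Sta}}

\title{The value of strategic decentralization\\ in composite congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much an atomic splittable player can gain by handing her stock to independent deputies. Networks and origin--destination pairs are arbitrary. Arc costs are convex, twice continuously differentiable, and constant or strictly increasing. For polynomial costs with nonnegative coefficients, the supremum of the factor by which she can divide her cost is $5/4$ in degree one, $3/2$ in degree two, an explicit constant $\rho_3\approx 2.136$ in degree three, and infinite from degree four on. In each degree, Stackelberg leadership has exactly the same worst-case value. More generally, take a class of costs that contains the constants and is closed under changes of units. The gain is at most $\rho_3$ if all its members satisfy $tc''(t)\le 2c'(t)$, and is unbounded otherwise. In the latter case, every nontrivial way of splitting yields an arbitrarily large gain in some network, whichever equilibria are played, and without harming any opponent.
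\end{abstract}

\textbf{Keywords}~~routing, decentralization, Stackelberg game, value of commitment, composite congestion game

\section{Introduction}
This paper measures the incentive of a large player in a routing game to break herself up. An atomic player \emph{decentralizes} when she shares her stock among deputies, atomic or nonatomic, who route their parts selfishly while she pays all their costs. Wan 2016 \cite{Wan} introduced this behavior and analyzed it when all the players share two parallel arcs. There, decentralization is worth as much as Stackelberg leadership, and it never benefits an opponent.

The size of the gain matters for the model itself. Equilibrium analysis takes the list of players as given, although any atomic player can alter this list on her own. If the gain is always small, the list is approximately stable. If it can be huge, the internal organization of the players has to be part of the analysis.

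Consider the following example. An atomic player of weight $1$ has two arcs, with per-unit costs $t$ and $\frac32$. Nonatomic players of total weight $1$ choose between the first of these arcs and a private arc of cost $1$. At the equilibrium, the atomic player and the population each put weight $\frac12$ on the shared arc, and she pays $\frac54$. If she uses nonatomic deputies, they fill the shared arc, the population leaves it, and she pays $1$. It turns out that no network with affine costs offers a better ratio, even to a Stackelberg leader.

For finite networks with any number of origin--destination (OD) pairs, and for convex $C^2$ arc costs that are constant or strictly increasing, the results are as follows.

(i) For polynomials with nonnegative coefficients and degree at most $d$, the worst-case gains from decentralization and from Stackelberg leadership coincide (Theorem~\ref{thm:exact} and Corollary~\ref{cor:gap}):
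\begin{center}
\begin{tabular}{c|cccc}
$d$ & $1$ & $2$ & $3$ & $\ge 4$\\ \hline
worst-case gain & $5/4$ & $3/2$ & $\rho_3\approx2.136$ & $\infty$
\end{tabular}
\end{center}

(ii) For a class of costs that contains the constants and is closed under changes of units, both gains are at most $\rho_3$ if every function in the class satisfies $tc''(t)\le2c'(t)$. Otherwise both are infinite (Corollary~\ref{cor:gap}). The quartic functions $b+at^4$ of traffic assignment are on the infinite side.

(iii) On the infinite side, any prescribed nontrivial split, for instance into two halves, divides the player's cost by an arbitrarily large factor in a suitable network. This holds for all equilibria before and after the split. No opponent loses, and every atomic opponent gains (Theorem~\ref{thm:unbounded}).

Section~\ref{sec:model} sets up the model and the two measures of gain. Section~\ref{sec:value} gives their exact values up to degree three. Section~\ref{sec:impact} treats the unbounded case. Section~\ref{sec:discussion} discusses the scope of the results. Section~\ref{sec:proofs} contains the proofs.

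\subsection*{Related literature}
Besides \cite{Wan}, splitting as a means of commitment is studied in oligopoly by Baye et al.\ 1996 \cite{BCJ}, and in connection with Sybil attacks by Mazorra and Della Penna 2023 \cite{MD}. The effect of the reverse operation, collusion, on the social cost is studied by Hayrapetyan et al.\ 2006 \cite{HTW}, Cominetti et al.\ 2009 \cite{CCS} and Huang 2013 \cite{Huang}. The network of the example above is that of Catoni and Pallottino 1991 \cite{CP}, also used in \cite{CCS}.

Goldberg and Polpinit 2007 \cite{GP} bound the increase in \emph{social} cost caused by a selfish Stackelberg leader, for two players on affine parallel arcs. The ratios studied here concern the player's \emph{own} cost. They are the counterparts of the value of commitment of Letchford et al.\ 2014 \cite{LKC} and of the incentive ratio of Chen et al.\ 2011 \cite{CDZ}. I know of no earlier tight bound on them in atomic splittable routing.

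Degree three is familiar from the uniqueness theorem of Altman et al.\ 2002 \cite{ABJS}. Harks 2026 \cite{Harks} shows that $tc''\le2c'$ is the exact curvature condition for monotonicity of marginal costs, and for uniqueness of equilibria, when the number of players is unrestricted. The condition is thus not new. The two-stage device of Section~\ref{sec:proofunb} rests on the same perturbation as his two-layer counterexamples: a dominant user withdraws one unit from an arc while many small users add two. Those results concern the equilibria of one game, and do not give (i)--(iii). In particular, (iii) requires a good outcome to be forced in one game and impossible in the other.

Finally, the upper bounds add equilibrium conditions arc by arc, and the extremal networks are built from the cases of equality. This plan comes from the local smoothness method of Roughgarden and Schoppmann 2015 \cite{RS}.

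\section{Model and preliminary results}\label{sec:model}
\subsection{Composite congestion games}
Each arc $e$ of a finite directed graph has a per-unit cost function $c_e$. The following holds throughout.

\begin{assumption}\label{ass}
Every cost function $c:[0,\infty)\to[0,\infty)$ is convex, of class $C^2$, and either constant or strictly increasing.
\end{assumption}

A nonconstant $c$ therefore has $c'>0$ on $(0,\infty)$ and tends to infinity.

There are finitely many \emph{participants}. Each is an atomic player or a population of nonatomic players, and has a weight and an OD pair. A flow $y^j=(y^j_e)_e$ of participant $j$ spreads her weight over the paths joining her OD pair. The load of $e$ is $\xi_e=\sum_jy^j_e$, and $j$ pays $\sum_ey^j_ec_e(\xi_e)$. Her \emph{marginal cost} on $e$ is
\[
m^j_e=c_e(\xi_e)+y^j_ec'_e(\xi_e)\ \text{ if $j$ is atomic},\qquad m^j_e=c_e(\xi_e)\ \text{ if $j$ is a population}.
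\]
A profile is a \emph{composite equilibrium} (CE) \cite{Harker} if every $j$ uses only paths of least marginal cost. Equivalently,
\begin{equation}\label{eq:vi}
\sum_e m^j_e\,(\tilde y^j_e-y^j_e)\ge0\quad\text{for every flow $\tilde y^j$ of $j$}.
\end{equation}
For an atomic player this means that she plays a best reply. A CE exists, since \eqref{eq:vi} is a continuous variational inequality on a compact convex set.

\subsection{Decentralization and Stackelberg leadership}
Fix a game $\Gamma$ and an atomic player $N$. Write $x$ for her flow, $y$ for the flows of her opponents, and $U(x,y)=\sum_ex_ec_e(\xi_e)$ for her cost.

A \emph{decentralization strategy} is a finite list of shares $\alpha=(\alpha^0,\alpha^1,\dots,\alpha^n)$ with sum $1$, where $\alpha^0\ge0$ and the others are positive. In the game $\Gamma(\alpha)$, player $N$ is replaced by a population holding the share $\alpha^0$ of her weight and by $n$ atomic players holding the other shares, all with her OD pair. Her cost is still $U(x,y)$, with $x$ the total flow of these deputies. The strategy is \emph{trivial} if $\alpha=(0,1)$ and \emph{nonatomic} if $\alpha^0=1$.

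A \emph{reaction} to a flow $x^*$ of $N$ is a profile $y^*$ such that \eqref{eq:vi} holds at $(x^*,y^*)$ for every opponent. A Stackelberg leader chooses $x^*$ and faces a reaction to it.

For a class $\cC$ of cost functions, consider all games with costs in $\cC$, and define two numbers.

\textbullet~~$\Dec(\cC)$ is the supremum of the $L$ for which there are a game $\Gamma$ and a strategy $\alpha$ such that $U(z)\ge L\,U(z^*)>0$ for every CE $z$ of $\Gamma$ and every CE $z^*$ of $\Gamma(\alpha)$.

\textbullet~~$\Sta(\cC)$ is the infimum of the $\rho$ such that $U(z)\le\rho\,U(x^*,y^*)$ in every game, for every CE $z$, every flow $x^*$ and every reaction $y^*$ to it.

The first definition selects equilibria so as to make the gain small, and the second so as to make it large. At a CE of $\Gamma(\alpha)$ the opponents play a reaction to the deputies' flow. Hence
\begin{equation}\label{eq:order}
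\Dec(\cC)\le\Sta(\cC).
\end{equation}
When equality holds, the common value does not depend on how equilibria are selected.

\subsection{Classes of cost functions}
A class is \emph{scalable} if it contains the nonnegative constants and, together with $c$, all the functions $t\mapsto ac(\lambda t)$ with $a,\lambda>0$. For real $d\ge1$, let $\cQ_d$ be the class of functions that satisfy Assumption~\ref{ass} and
\[
t\,c''(t)\le(d-1)\,c'(t)\qquad\text{for all }t\ge0 .
\]
For integer $d$, it contains the class $\cP_d$ of polynomials of degree at most $d$ with nonnegative coefficients. Both classes are scalable.

The next lemma is the composite version of the uniqueness results of \cite{ABJS,Harks}. A short proof is included in Section~\ref{sec:proofs}.

\begin{lemma}\label{lm:unique}
If all arc costs are in $\cQ_3$, each participant pays the same cost at every CE.
\end{lemma}

\section{The value of decentralization}\label{sec:value}
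\subsection{The cubic constant}
Define, for $0\le s\le1$ in the first formula and $0<s<1$ in the others,
\[
E(s)=(1-s)(1-s^3)-\tfrac34s^2(1-s^2)^2,\qquad u(s)=-\frac{E'(s)}{3s^2},\qquad\kappa(s)=\frac{3u(s)^2}{E(s)} .
\]
For $r\in J=[0.9,\,0.91]$, put
\begin{gather}
\nu=\frac1{1+6u(r)-\kappa(r)(1-r^3)},\qquad\beta=\kappa(r)\,\nu,\label{eq:nubeta}\\
B(x,\xi)=x\xi^3+\nu(\xi^3+3x\xi^2)(1-x)-\beta(\xi-x)(\xi^3-1).\notag
\end{gather}
Finally, let
\[
\rho(r)=\max_{x\in\mathbb R,\ \xi\ge1}B(x,\xi),\qquad\rho_3=\min_{r\in J}\rho(r).
\]
Lemma~\ref{lm:const} shows that $2.135<\rho_3<2.137$.

\subsection{Decentralization and the Stackelberg game}
\begin{theorem}\label{thm:exact}
Let $\cC\subset\cQ_d$ be a scalable class that contains $t\mapsto t^d$.

1. If $1\le d\le2$, then $\Dec(\cC)=\Sta(\cC)=1+d/4$.

2. If $d=3$, then $\Dec(\cC)=\Sta(\cC)=\rho_3$.

In both cases the value is attained or approached with the nonatomic strategy.
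\end{theorem}

For $d\le2$, the worst case is the example of the introduction, with shared arc $t^d$. For $d=3$ that example yields only $7/4$, and a second effect appears. When $N$ enters an arc dominated by an atomic opponent, this opponent withdraws and spreads her flow over other arcs, where she displaces other dominant users in turn. The whole chain reaction falls back on $N$. Nonatomic deputies never start it.

The equality in Theorem~\ref{thm:exact} concerns worst cases. The game-by-game equivalence of \cite{Wan} fails already with two OD pairs. In the example of the introduction, replace the cost $\frac32$ by $t+\frac12$. For every $\alpha$, it is a CE for all the participants to split evenly, so $N$ pays $1$ by Lemma~\ref{lm:unique}. A leader who puts $\frac34$ on the shared arc pays $\frac{15}{16}$.

\section{Impact of decentralization beyond cubic costs}\label{sec:impact}
\begin{theorem}\label{thm:unbounded}
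Let $\cC$ be a scalable class not contained in $\cQ_3$. For every nontrivial strategy $\alpha$ and every $L>0$, there is a game $\Gamma$ on an acyclic network, with costs in $\cC$, such that for every CE $z$ of $\Gamma$ and every CE $z^*$ of $\Gamma(\alpha)$:

1. $U(z)\ge L\,U(z^*)>0$;

2. no opponent of $N$ pays more at $z^*$ than at $z$, and every atomic opponent pays strictly less.
\end{theorem}

A violation of $tc''\le2c'$ by one function at one point is enough. It allows a crowd of atomic opponents to accept a higher cost on a road the more they use it. This demand can be tuned to lie between the cost of the road when $N$ routes her stock herself and its slightly higher cost when her deputies do. In the first case the crowd floods her arcs. In the second it stays away.

Wan \cite{Wan} asks whether, in more general networks, decentralization is still unable to benefit an opponent. Statement 2 gives a negative answer for several OD pairs, in the strong form of a Pareto improvement.

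Theorem~\ref{thm:exact} for $\cC=\cQ_3$, Theorem~\ref{thm:unbounded} and \eqref{eq:order} give the following dichotomy.

\begin{corollary}\label{cor:gap}
Let $\cC$ be scalable. If $\cC\subset\cQ_3$, then $\Dec(\cC)\le\Sta(\cC)\le\rho_3$. Otherwise $\Dec(\cC)=\Sta(\cC)=\infty$. The second case includes $\cP_d$ for all $d\ge4$.
\end{corollary}

\section{Discussion and perspectives}\label{sec:discussion}
Theorem~\ref{thm:exact} also bears on the game in which all atomic players decentralize simultaneously, because the deputies of the others are simply opponents of $N$. With costs in $\cP_1$, $\cP_2$ or $\cP_3$, not decentralizing is within a factor $5/4$, $3/2$ or $\rho_3$ of any other strategy, whatever the others choose. With quartic costs there is no such factor.

Constant arcs are only a convenience for $\cP_d$ and for the class $\{b+at^4\}$. Add $\varepsilon t^d$, respectively $\varepsilon t^4$, to each of them. As $\varepsilon\to0$, limit points of CEs are CEs of the unperturbed game, and the lower bounds hold for all CEs. The values in (i) thus remain valid for strictly increasing costs.

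All the lower bounds use several OD pairs. Those for $\rho_3$ and for Theorem~\ref{thm:unbounded} also use many atomic opponents. This paper does not determine the worst-case gain for a single OD pair, for a fixed number of opponents, or for $\cQ_d$ with $2<d<3$. Nor does it decide whether $\Dec(\cC)=\Sta(\cC)$ for every scalable subclass of $\cQ_3$.

\section{Auxiliary results and the proofs}\label{sec:proofs}
\subsection{Elementary inequalities and restricted access}
Let $c\in\cQ_d$ be nonconstant. Then $c'$ is nondecreasing and $c'(t)/t^{d-1}$ is nonincreasing. For $t>0$ and $0\le s\le1$, this gives
\begin{equation}\label{eq:basic}
s^{d-1}c'(t)\le c'(st)\le c'(t),\qquad\frac{1-s^d}{d}\,tc'(t)\le c(t)-c(st)\le(1-s)\,tc'(t).
\end{equation}
Taking $s=0$ yields
\begin{equation}\label{eq:elast}
tc'(t)\le d\,c(t),\quad\text{so that $c(t)/t^d$ is nonincreasing.}
\end{equation}
If $c\in\cQ_3$, then
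\begin{equation}\label{eq:mono}
(t-t^*)\bigl(c(t)-c(t^*)\bigr)>t\,t^*\Bigl(\sqrt{c'(t)}-\sqrt{c'(t^*)}\Bigr)^2\qquad\text{for }t\ne t^*.
\end{equation}
Indeed, for $t^*=st$ with $s<1$, \eqref{eq:basic} bounds the difference from below by
\[
t^2c'(t)\bigl[(1-s)(1-s^3)/3-s(1-s)^2\bigr]=t^2c'(t)(1-s)^4/3 .
\]
For $y,y^*,p,p^*\ge0$, completing the square in two ways gives
\begin{align}
(y-y^*)(yp-y^*p^*)&\ge-yy^*(\sqrt p-\sqrt{p^*})^2,\label{eq:sq1}\\
(y-y^*)(yp-y^*p^*)&\ge-(y^*)^2(p-p^*)^2/(4p)\qquad\text{if }p>0.\label{eq:sq2}
\end{align}

When two profiles are compared on one arc, with loads $\xi$ and $\xi^*$, write $c,c^*$ for the costs and $p,p^*$ for the derivatives of the cost function at these loads. If \eqref{eq:vi} holds for $j$ at both profiles, then
\begin{equation}\label{eq:twice}
\sum_e(m^j_e-m^{*j}_e)(y^j_e-y^{*j}_e)\le0 .
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:unique}}]
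Take two CEs and sum \eqref{eq:twice} over all participants. An arc contributes
\[
(\xi-\xi^*)(c-c^*)+\sum_{j\text{ atomic}}(y^j-y^{*j})(y^jp-y^{*j}p^*).
\]
This vanishes on a constant arc. On a nonconstant arc it is positive if $\xi\ne\xi^*$, by \eqref{eq:mono} and \eqref{eq:sq1}, and equals $p\sum_{j\text{ atomic}}(y^j-y^{*j})^2$ otherwise. So the loads and the atomic flows agree on all nonconstant arcs. Each population thus faces the same path costs at both CEs, and each atomic player faces the same minimization problem.
\end{proof}

The constructions restrict each opponent to certain routes, with personal tolls. The next lemma turns them into ordinary networks.

\begin{lemma}\label{lm:access}
In an acyclic network, give an opponent pairs of nodes $(a_1,b_1),\dots,(a_m,b_m)$ and real tolls $\tau_1,\dots,\tau_m$. She may use any path from $a_i$ to $b_i$, paying $\tau_i$ per unit. Suppose that $b_i$ is reachable from $a_i$, but not from $a_{i'}$ for $i'>i$. Any number of such opponents can be represented in an ordinary acyclic network by adding constant arcs. The CEs of $\Gamma$ and $\Gamma(\alpha)$ and the cost of $N$ are preserved, and each opponent's cost changes by a constant.
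\end{lemma}
\begin{proof}
Give the opponent a new origin and a new destination. Join the origin to $a_i$ at cost $\tau_i+(m+1-i)K$, and $b_i$ to the destination at cost $iK$. Nobody else can use these arcs. A path that enters at $a_i$ and leaves at $b_{i'}$ has $i'\ge i$, and pays $\tau_i+(m+1+i'-i)K$ on them. Marginal costs in the original network are bounded independently of $K$. For large $K$, the new costs are positive, and a path with $i'>i$ never has least marginal cost.
\end{proof}

An \emph{outside option} is a pair $(a_i,b_i)$ joined by an isolated arc of cost zero, so that only its toll is paid.

\subsection{Properties of the cubic constant}
For $r\in J$, with $\nu,\beta$ as in \eqref{eq:nubeta}, put $\gamma=\beta-\nu+1$ and
\[
A(v,s)=v-\nu v(1+3v)+\beta\bigl[v(1-s^3)-E(s)\bigr].
\]
The decimals below are values of explicit rational functions at rational points.

\begin{lemma}\label{lm:A}
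For all $r\in J$, one has $A\le0$ on $[0,\infty)\times[0,1]$ and $A(u(r),r)=0$. Moreover $\kappa'(r)<0$, and
\begin{equation}\label{eq:box}
\begin{gathered}
0<u(r)<0.061,\qquad1.88<\kappa(r)<2.13,\qquad1.2<\nu<1.28,\\
\beta>9/4,\qquad\beta-\nu<3/2,\qquad0<\gamma<2\nu .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $P(s)=2/s^2+7/s+18+9s$ and $Q(s)=4+8s+9s^2+3s^3$. Then
\[
E=(1-s)^3Q/4,\qquad u=(1-s)^2P/6,\qquad\kappa=(1-s)P^2/(3Q).
\]
Since $P'<0<Q'$ on $(0,1)$, both $u'$ and $\kappa'$ are negative there.

For $k\ge0$ let $\theta_k(s)=k(1-s^3)-\sqrt{12kE(s)}$ and $\Theta(k)=\max_{[0,1]}\theta_k$. One has
\[
\theta_k'(s)=3s^2\sqrt k\,\bigl(\sqrt{\kappa(s)}-\sqrt k\bigr).
\]
For $k=\kappa(r)$ the maximum is therefore at $s=r$, and $\Theta(k)=k(1-r^3)-6u(r)$. The function $\Theta$ is convex, nonnegative and zero at $0$, so it is nondecreasing. Thus the denominator $1-\Theta(\kappa(r))$ in \eqref{eq:nubeta} is nondecreasing in $r$. Direct evaluation gives, to five decimals:
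\begin{center}
\begin{tabular}{c|cccc}
$r$&$u$&$\kappa$&$\nu$&$\beta$\\\hline
$0.900$&$0.06058$&$2.12974$&$1.27176$&$2.70852$\\
$0.905$&$0.05463$&$2.00514$&$1.23623$&$2.47882$\\
$0.910$&$0.04900$&$1.88273$&$1.20474$&$2.26820$
\end{tabular}
\end{center}
By monotonicity the first four bounds in \eqref{eq:box} follow. The last two follow from $\beta-\nu=\nu(\kappa-1)$ and $\gamma/\nu=\kappa-1+1/\nu$.

Finally, for $v>0$ and $k=\kappa(r)$,
\[
\frac{A(v,s)}{\nu v}=k(1-s^3)-3v-\frac{kE(s)}v-\Theta(k)\le\theta_k(s)-\Theta(k)\le0,
\]
with equality at $(u(r),r)$. Also $A(0,s)=-\beta E(s)\le0$.
\end{proof}

By \eqref{eq:box}, for all real $t$,
\begin{equation}\label{eq:B1}
B(\tfrac12-t,1)+3t^2=\tfrac54\nu+\tfrac12+(\nu-1)(t-3t^2)\le\tfrac43\nu+\tfrac5{12}<2.13 .
\end{equation}

\begin{lemma}\label{lm:const}
One has $2.135<\rho_3<2.137$. There are $r\in J$, $x\in(\frac13,1)$ and $\xi>1$ such that, with
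\begin{equation}\label{eq:data}
u=u(r),\qquad\omega=u(1-r^3)-E(r),\qquad T=\frac u{1-x},\qquad\ell=\frac{\xi^3+3x\xi^2}{1+3u},
\end{equation}
one has
\begin{equation}\label{eq:balance}
T(\xi-x)(\xi^3-1)=\ell\omega,\qquad x\xi^3+(1-x)\ell=\rho_3 .
\end{equation}
\end{lemma}
\begin{proof}
For fixed $\xi\ge1$, $B$ is maximal at $x=\frac12+(\gamma\xi^3-\beta)/(6\nu\xi^2)$. By \eqref{eq:box} this point lies in $(\frac13,\xi)$. The maximum is
\[
\bar B(\xi)=\nu\xi^3-\beta\xi(\xi^3-1)+\frac{(\gamma\xi^3+3\nu\xi^2-\beta)^2}{12\nu\xi^2}.
\]
For $\xi\ge1$,
\[
\bar B''(\xi)=\Bigl(\frac{\gamma^2}\nu-12\beta\Bigr)\xi^2+(6\nu+3\gamma)\xi+\frac{3\nu}2+\frac{\beta^2}{2\nu\xi^4}\le\nu\xi^2\Bigl(17.5+\frac{\kappa^2}2-12\kappa\Bigr)<-3 .
\]
So $B$ has a unique maximizer, and $\rho(r)$ is continuous.

For $r=0.905$ one finds $\bar B(1.125)<2.1361$ and $|\bar B'(1.125)|<0.003$. Hence $\rho(0.905)<2.137$. For $r=0.9$ one finds $\bar B(1.1)>2.14$, and for $r=0.91$, $\bar B(1.15)>2.14$. The minimum of $\rho$ is therefore interior to $J$. For every $r\in J$, Lemma~\ref{lm:A} gives
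\[
\rho(r)\ge B(0.58,1.125)+23.7\,A(0.055,0.905)\ge2.1293+0.0043\,\nu+0.0004\,\beta>2.135 .
\]

Let $r$ minimize $\rho$, and let $(x,\xi)$ maximize $B$. By \eqref{eq:B1}, $\xi>1$. By the implicit function theorem, the maximizer is differentiable in $r$ near this point. Both $B(x,\xi)$ and $A(u,r)$ are affine in $(\nu,\beta)$, with gradients
\[
g_B=\bigl((\xi^3+3x\xi^2)(1-x),\,-(\xi-x)(\xi^3-1)\bigr),\qquad g_A=\bigl(-u(1+3u),\,\omega\bigr).
\]
From $\rho'(r)=0$ one gets $g_B\cdot(\nu',\beta')=0$. Since $(u(r),r)$ is an interior maximizer of $A$, differentiating $A(u(r),r)=0$ gives $g_A\cdot(\nu',\beta')=0$. As $\kappa'\ne0$, the vector $(\nu',\beta')$ is nonzero. Thus $g_B=-\mu g_A$ for some $\mu$.

Now $A(u,r)=0$ implies $\omega>0$. The second coordinate then gives $\mu>0$, and the first gives $x<1$ and $\mu=\ell/T$. This proves the first identity in \eqref{eq:balance}. The second follows from $\rho_3=B(x,\xi)+\mu A(u,r)=x\xi^3+\mu u$.
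\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: upper bounds}
If $1\le d\le2$, set $\nu=1$, $\beta=(d+3)/2$ and $\rho=1+d/4$. If $d=3$, take $\nu,\beta$ from \eqref{eq:nubeta} at a minimizer of $\rho(r)$, and set $\rho=\rho_3$.

Let $z=(x,y)$ be a CE, and let $y^*$ be a reaction to $x^*$. On a given arc, omit the index $e$ and put $Y=\xi-x$, $Y^*=\xi^*-x^*$. Let $R=0$ if the arc is constant, and otherwise
\[
R=\frac{(Y^*)^2(p-p^*)^2}{4p}\ \text{ if }\xi>\xi^*,\qquad R=YY^*(\sqrt p-\sqrt{p^*})^2\ \text{ if }\xi\le\xi^*.
\]
Summing \eqref{eq:twice} over the opponents, and using \eqref{eq:sq1} and \eqref{eq:sq2}, gives
\[
\sum_e\bigl[(Y-Y^*)(c-c^*)-R\bigr]\le0 .
\]
Together with \eqref{eq:vi} for $N$ at $z$, this yields $U(z)\le\sum_eG$, where
\[
G=xc+\nu(c+xp)(x^*-x)-\beta(Y-Y^*)(c-c^*)+\beta R .
\]
The bound $\Sta(\cQ_d)\le\rho$ thus follows from the next lemma.

\begin{lemma}
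For every cost function in $\cQ_d$, all $0\le x\le\xi$ and all $0\le x^*\le\xi^*$, one has $G\le\rho\,x^*c^*$.
\end{lemma}
\begin{proof}
On a constant arc, $G\le\nu x^*c^*\le\rho x^*c^*$. Consider a nonconstant arc. For fixed $x,\xi,\xi^*$, the function $G-\rho x^*c^*$ is convex in $x^*$. It suffices to treat $x^*=0$ and $x^*=\xi^*>0$. The inequality is invariant under changes of the units of flow and cost.

\smallskip\noindent\emph{Case 1: $x^*=0$ and $\xi\le\xi^*$.} By \eqref{eq:mono},
\[
G\le-\beta(\xi^*-\xi)(c^*-c)+\beta\xi\xi^*(\sqrt p-\sqrt{p^*})^2\le0 .
\]

\noindent\emph{Case 2: $x^*=0$ and $\xi>\xi^*$.} Normalize $\xi=1$, and put $s=\xi^*$, $h=1-s$, $\Delta=c-c^*$. Then
\[
G=-(\nu-1)xc-\nu px^2+\beta(x-h)\Delta+\beta s^2(p-p^*)^2/(4p).
\]
If $d\le2$, normalize $p=1$. By \eqref{eq:basic} for $\cQ_2$, $0\le1-p^*\le h$ and $s^2h\le\frac{1+s}2h\le\Delta\le h$. Hence
\[
G\le-x^2+\beta x\Delta-\tfrac34\beta h\Delta\le\tfrac14\beta(\beta-3)\Delta^2\le0 .
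\]
If $d=3$, normalize $p=3$. Then $c\ge1$, $3s^2\le p^*\le3$ and $1-s^3\le\Delta\le\min(c,3h)$. For $x\le h$ these give $G\le A(x,s)\le0$. For $x\ge h$,
\[
\partial G/\partial x=-(\nu-1)c-6\nu x+\beta\Delta\le\gamma\Delta-6\nu h\le3h(\gamma-2\nu)\le0 .
\]
So $G\le0$ for all $x$.

\smallskip
In the two remaining cases, normalize $x^*=\xi^*=c^*=1$. Then $Y^*=R=0$, and one has to show that
\[
G=c\,[\nu-(\nu-1)x]+\nu px(1-x)-\beta(\xi-x)(c-1)\le\rho .
\]
Convexity gives $c-1\le p(\xi-1)$. With \eqref{eq:elast}, this implies
\begin{equation}\label{eq:p}
p\le d+(d-1)(c-1).
\end{equation}

\noindent\emph{Case 3: $\xi>1$.} Suppose $d\le2$, and put $v=c-1$, $x=\frac12+t$. Using \eqref{eq:p}, the identity $\beta/2=1+(d-1)/4$ and $\xi-1\ge v/p$, one gets
\[
G-\rho\le-pt^2+\beta tv-\beta v^2/p\le0,
\]
because $\beta\le4$.

Suppose $d=3$ and $x\le1$. By \eqref{eq:elast}, $c-1=\lambda(\xi^3-1)$ with $0\le\lambda\le1$. By \eqref{eq:basic}, $p\le3\lambda\xi^2$. Hence
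\[
G\le(1-\lambda)[\nu-(\nu-1)x]+\lambda B(x,\xi)\le\rho .
\]

Suppose $d=3$ and $x>1$. Write $\xi=1+\delta$ and $x=1+\lambda\delta$, with $0<\lambda\le1$. Then $\nu px(x-1)\ge\lambda(c-1)$, so that
\[
G\le1+(c-1)(1-\lambda)(1-\beta\delta).
\]
If $\delta\ge\frac12$, this is at most $1$. Otherwise $c-1\le\xi^3-1\le5\delta$, and $G\le1+5\delta(1-2\delta)<2$.

\smallskip\noindent\emph{Case 4: $\xi\le1$.} Put $w=1-c\in[0,1]$ and $x=\frac12-t$, with $|t|\le\frac12$. By \eqref{eq:elast}, $\xi\le c^{1/d}\le1-w/d$. By \eqref{eq:p}, $p\le d-(d-1)w$. Substitute these two bounds in $G$.

If $d\le2$, the result is
\[
G-\rho\le-dt^2+(d-1)wt^2+\beta tw-\beta w^2/d .
\]
This is nonpositive for $t\le0$. For $0<t\le\frac12$ it is at most $-dt^2+(d+1)tw-\beta w^2/d$, which is nonpositive because $(d+1)^2\le4\beta$.

If $d=3$, the result is
\[
G\le B(x,1)+w\bigl[(1-x)(\beta-\nu-2\nu x)-x\bigr]-\beta w^2/3 .
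\]
By \eqref{eq:box}, the bracket is at most $(1-x)(\frac32-2x)-x$. This is at most $3t$ for $x\le\frac12$, and negative for $\frac12\le x\le1$. Since $\beta>9/4$,
\[
G\le B(x,1)+3|t|w-\tfrac34w^2\le B(x,1)+3t^2<\rho
\]
by \eqref{eq:B1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: lower bounds}
By Lemma~\ref{lm:unique}, it is enough to exhibit one CE before decentralization and one after.

Let $d\le2$. Player $N$ has weight $1$ and two arcs, of costs $t^d$ and $1+d/2$. A population of weight $1$ chooses between the first arc and an outside option of cost $1$. It is a CE for each of them to put $\frac12$ on the first arc, and $N$ then pays $1+d/4$. Under the nonatomic strategy, it is a CE for the deputies to take the first arc and the population its outside option. Then $N$ pays $1$.

Now let $d=3$.

\smallskip\noindent\emph{Parameters.} Take the data of Lemma~\ref{lm:const}. Decrease $\xi$ slightly, keeping $\xi>1$ and $r,x$ fixed, and redefine $\ell$ by \eqref{eq:data}. The quantity
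\[
\frac{(\xi-x)(\xi^3-1)}\ell=(1+3u)\,\frac{(\xi-x)(1-\xi^{-3})}{1+3x/\xi}
\]
is strictly increasing in $\xi$. So now $T(\xi-x)(\xi^3-1)<\ell\omega$, while $x\xi^3+(1-x)\ell$ is as close to $\rho_3$ as desired. Put
\[
y=\tfrac12r(1+r^2),\qquad w=1-u-y>0,\qquad M=1+3y-4r^3>0 .
\]
Since $r-y=y-r^3=\frac12r(1-r^2)$, one has $(r-y)M-w(1-r^3)=\omega$. Hence there are rationals $\lambda_1,\lambda_2$ with
\begin{equation}\label{eq:lambda}
\lambda_1>\frac{1-r^3}M,\qquad\lambda_2>\frac{\xi^3-1}{\ell M},\qquad\lambda_1w+\lambda_2T(\xi-x)<r-y .
\end{equation}
Let $n$ be a large integer such that $n_1=\lambda_1n$ and $n_2=\lambda_2n$ are integers.

\smallskip\noindent\emph{The network.} Player $N$ has weight $T$ and two internally disjoint paths. Path I has $nn_1$ arcs of cost $\ell t^3/(nn_1)$. Path II has $n_2$ arcs of cost $(t/T)^3/n_2$. Arcs of cost zero are inserted between consecutive arcs and at both ends. Cut path I into $n$ equal consecutive blocks, called \emph{homes}. Cut it also into $n_1$ equal consecutive blocks, called \emph{segments}. Each block begins and ends with a nonconstant arc.

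There are $n$ atomic opponents, each of weight $r$. The routes of opponent $j$ are the $j$th home, each segment disjoint from it, each nonconstant arc of path II, and an outside option. These routes are node-disjoint. Listed in their order along each path, they satisfy the hypothesis of Lemma~\ref{lm:access}. A segment is available to all but at most $1/\lambda_1+2$ opponents.

\smallskip\noindent\emph{Before decentralization.} Player $N$ sends $(1-x)T=u$ on path I and $xT$ on path II. Each opponent sends $y$ through her home. On each segment, a weight $w$ is shared equally by the opponents who have access to it. On each nonconstant arc of path II, a weight $T(\xi-x)$ is shared equally by all the opponents. Their remaining weight goes to the outside options. For large $n$ it is positive, by the last inequality in \eqref{eq:lambda}.

The nonconstant arcs have load $1$ on path I and $T\xi$ on path II. The marginal costs of $N$ are $\ell(1+3u)$ and $\xi^3+3x\xi^2$, which are equal. Choose the tolls so that, for each opponent, all routes have the same marginal cost. The profile is then a CE, at which $N$ pays $T[x\xi^3+(1-x)\ell]$.

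\smallskip\noindent\emph{After decentralization.} Let nonatomic deputies all take path II, and let each opponent send all her weight through her home. Path II costs $1$. Path I costs $\ell r^3>2\cdot0.729/1.183>1$, so the deputies are in equilibrium.

Compared with the previous profile, the marginal cost of an opponent has fallen by
\[
\frac{\ell M}n,\qquad\frac{\ell\,(1-r^3+O(1/n))}{\lambda_1n},\qquad\frac{\xi^3-1+O(1/n)}{\lambda_2n},\qquad0
\]
on her home, on a segment, on an arc of path II and on her outside option respectively. By \eqref{eq:lambda}, the first fall is the largest when $n$ is large. So this profile is a CE, and $N$ pays $T$.

Hence $\Dec(\cC)\ge\rho_3$. With the upper bounds and \eqref{eq:order}, Theorem~\ref{thm:exact} is proved.\qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{sec:proofunb}
By scalability, some $c\in\cC$ has $c''(1)>2c'(1)$. Choose $\sigma\in(0,\frac12)$ with $(1-\sigma)c''(1)>2c'(1)$. Then the function
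\[
\psi(\zeta)=(1-\sigma-\zeta)\,c'(1+\zeta)-c(1+\zeta)
\]
has $\psi'(0)>0$. Choose $F>1$ and then $\eta\in(0,1)$ such that
\[
c(F-1)\ge L\,\bigl(2c(1)+c'(1)\bigr),\qquad\eta\,\bigl(c(F+1)+c'(F+1)\bigr)<c'(1).
\]

\noindent\emph{Step 1: the arcs of player $N$.} She has weight $1$ and two paths. The first uses an arc $e_1$ of cost $(1+\eta)c$. The second uses an arc $e_2$ of cost $c$ and a private arc of constant cost $c'(1)$. Suppose that the opponents put the same weight $W\in[0,F]$ on $e_1$ and $e_2$, and that the part $X$ of her stock is on $e_1$. Put
\begin{gather*}
\Delta=c'(1)+c(W+1-X)-(1+\eta)c(W+X),\\
p_1=(1+\eta)c'(W+X),\qquad p_2=c'(W+1-X).
\end{gather*}
The difference of her marginal costs is $f(X)=Xp_1-(1-X)p_2-\Delta$. It is strictly increasing, and $f(\frac12)<0<f(1)$. Her best reply is thus a continuous function $X_0(W)\in(\frac12,1)$. At $X_0$ one has $\Delta=X_0p_1-(1-X_0)p_2>0$, and hence $\Delta>0$ for all $X\le X_0$.

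Every equilibrium among the deputies of $\alpha$ has $X>X_0(W)$. This is the free-riding effect described in \cite{Wan}; here is a direct proof. Suppose $X\le X_0$. Since $\Delta>0$ and $X<1$, the set $I$ of deputies who use $e_2$ is nonempty and contains only atomic ones. Let $X_I$ be their total weight on $e_1$. Summing their equilibrium conditions gives
\[
X_Ip_1\ge|I|\,\Delta+(1-X)p_2 .
\]
As $f(X)\le0$, this forces $|I|=1$ and $X_I=X$. Then $\alpha$ is trivial, a contradiction.

The sum of the costs of $e_1$ and $e_2$ is $h=(1+\eta)c(W+X)+c(W+1-X)$. It is strictly increasing in $X\in[\frac12,1]$. The pairs $(W,X)$ that arise from equilibria among the deputies form a compact set. On this set, $h(W,X)\ge h(W,X_0(W))+8\varepsilon$ for some $\varepsilon>0$. Let $g$ be a polynomial within $\varepsilon$ of $h(W,X_0(W))+4\varepsilon$ on $[0,F]$. Then
\begin{equation}\label{eq:sep}
h\le g(W)-3\varepsilon\ \text{ without decentralization},\qquad h\ge g(W)+3\varepsilon\ \text{ under }\alpha .
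\end{equation}

\noindent\emph{Step 2: an arc with a prescribed response.} Choose $S$ so large that $F/S<\sigma/2$ and $\psi'>0$ on $[0,F/(2S)]$. Choose $\Lambda>0$ so large that $\Lambda\psi(W/(2S))-g(W)$ is nondecreasing on $[0,F]$. On this interval, put
\[
\varphi(W)=\Lambda\psi\Bigl(\frac W{2S}\Bigr)-g(W)+K\max(0,W-F+1),
\]
with $K>0$ so large that
\begin{equation}\label{eq:wall}
\varphi(F)>\varepsilon+\Lambda\bigl(c(5)+c'(5)\bigr).
\end{equation}
Take an integer $m$ such that $\varphi$ varies by at most $\varepsilon$ on intervals of length $\delta=F/m$. Choose $a>0$ and $\tau\in\mathbb R$ with
\[
a\,c(F)\le\tau+\varphi(0),\qquad\tau+\varphi(F)\le a\,c(F+\delta).
\]
Let $e_0$ be an arc of cost $ac$. For $i=0,\dots,m$, a population of weight $\delta$ chooses between $e_0$ and an outside option of cost $\tau+\varphi(i\delta)$. Let $\pi_0$ be the cost of $e_0$ when it carries an additional weight $W$ and these populations are in equilibrium.

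The cost $\pi_0$ is nondecreasing in $W$. Otherwise a larger $W$ would come with a lower cost, hence with no fewer nonatomic users, hence with a larger load. Moreover,
\begin{equation}\label{eq:shape}
|\pi_0-\tau-\varphi(W)|\le\varepsilon\qquad\text{for }0\le W\le F .
\end{equation}
To see this, let $i\delta\le W\le(i+1)\delta$ with $0\le i<m$. If $\pi_0>\tau+\varphi((i+1)\delta)$, populations $0,\dots,i+1$ are absent from $e_0$, and its load is at most $F$. If $\pi_0<\tau+\varphi(i\delta)$, populations $i,\dots,m$ are entirely on it, and its load is at least $F+\delta$. Both conclusions contradict the choice of $a$ and $\tau$.

\smallskip\noindent\emph{Step 3: the network.} Let $k\ge2$ be an integer, chosen last. A \emph{stage} consists of $k$ arcs of cost $\Lambda c(kt/S)$. They have distinct endpoints, and are joined to a common entrance and a common exit by arcs of cost zero. Connect in series
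\[
\text{stage 1}\ \longrightarrow\ e_0\ \longrightarrow\ e_1\ \longrightarrow\ e_2\ \longrightarrow\ \text{stage 2}.
\]
The connector from $e_1$ to $e_2$ costs $1$, and the others cost $0$. Join the origin of $N$ to the tails of $e_1$ and $e_2$, at costs $0$ and $c'(1)$, and join their heads to her destination at cost $0$. Her third path, through both $e_1$ and $e_2$, always has a higher marginal cost than the first, so neither she nor a deputy uses it.

Each stage is crossed, from its entrance to its exit, by a population of weight $\sigma S$. Each of the $2k$ stage arcs has an atomic \emph{owner}, of weight $(1-\sigma)S/k$. She may use her own arc alone, with toll $\tau+1$. She may also use, without toll, any \emph{long route}: an arc of stage 1, then $e_0,e_1,e_2$, then an arc of stage 2, avoiding her own arc.

Lemma~\ref{lm:access} applies. For an owner in stage 1, list her own arc first, and start the long routes at a new node joined at cost zero to the other $k-1$ arcs of stage 1. For an owner in stage 2, list the long routes first, and end them at a new node reached at cost zero from the other $k-1$ arcs of stage 2.

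\smallskip\noindent\emph{Step 4: the form of a CE.} Consider any CE of $\Gamma$ or $\Gamma(\alpha)$. Let $W<2S$ be the total weight on long routes. Within the stages, measure flows in units of $S/k$. Let $v_j\in[0,1-\sigma]$ be the long-route flow of owner $j$, and $\zeta_q$ the average of $v_j$ over the owners of stage $q$. Then $\zeta_1+\zeta_2=W/S$. The average load is $1+\zeta_2$ in stage 1, and $1+\zeta_1$ in stage 2.

Suppose that the loads in a stage are not all equal, and take an arc of largest load. The population avoids it. Any owner $j$ other than its own sends no more through it than through each of the other arcs of the stage available to her long routes. Otherwise her marginal cost would be strictly higher there. So she sends at most $v_j/(k-1)$ through it, and its load is at most
\[
1-\sigma+\frac k{k-1}\,\frac WS\le1-\sigma+\frac{2W}S .
\]
In every case, then, all the loads are at most $5$, and an owner's marginal cost on her own arc is at most $\tau+1+\Lambda(c(5)+c'(5))$.

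If $W\ge F$, every long route costs at least $\tau+1+\varphi(F)-\varepsilon$. By \eqref{eq:wall} nobody uses it, a contradiction. Hence $W<F$. The displayed bound is now less than $1$, which is at most the average load. Therefore the loads within each stage are equal, and each owner spreads her long-route flow evenly over the arcs available to her.

Let $\pi'$ be the sum of the cost derivatives of $e_0,e_1,e_2$ at their loads. It is bounded independently of $k$. For an owner in stage 1, the marginal cost of her own arc minus that of a long route is $\Phi(v_j,\zeta_1,\zeta_2)$, where
\begin{align*}
\Phi(v,\zeta_1,\zeta_2)={}&\Lambda\Bigl[\Bigl(1-\sigma-\frac{kv}{k-1}\Bigr)c'(1+\zeta_2)-c(1+\zeta_1)-\frac vk\,c'(1+\zeta_1)\Bigr]\\
&-\frac{vS\pi'}k-(\pi_0-\tau+h).
\end{align*}
Here $\pi_0,\pi',h$ are fixed at their equilibrium values. In stage 2 the difference is $\Phi(v_j,\zeta_2,\zeta_1)$. It must be nonnegative if $v_j>0$, and nonpositive if $v_j<1-\sigma$.

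Since $\Phi$ is strictly decreasing in $v$, all the owners of stage $q$ have $v_j=\zeta_q$. If $\zeta_1>\zeta_2$, then $\Phi(\zeta_1,\zeta_1,\zeta_2)<\Phi(\zeta_2,\zeta_2,\zeta_1)$, because $1-\sigma-2\zeta_q>0$. But equilibrium requires the left side to be nonnegative and the right side nonpositive. The case $\zeta_2>\zeta_1$ is symmetric. So every owner has $v_j=\zeta$, where $\zeta=W/(2S)<1-\sigma$.

Write $\Phi$ for $\Phi(\zeta,\zeta,\zeta)$. Then $\Phi\le0$, with equality if $W>0$. Also $\Phi=\Lambda\psi(\zeta)-(\pi_0-\tau+h)+O(1/k)$, uniformly over the CEs. For large $k$, \eqref{eq:shape} gives
\begin{equation}\label{eq:final}
\bigl|\Phi-\bigl[g(W)-h-K\max(0,W-F+1)\bigr]\bigr|\le2\varepsilon .
\end{equation}

\noindent\emph{Step 5: comparison.} In $\Gamma$, if $W\le F-1$, then \eqref{eq:sep} and \eqref{eq:final} give $\Phi\ge\varepsilon$, which is impossible. So every CE $z$ has $W>F-1$, and $U(z)\ge c(F-1)$.

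In $\Gamma(\alpha)$, the same inequalities give $\Phi\le-\varepsilon$. So every CE $z^*$ has $W=0$, and $0<U(z^*)\le2c(1)+c'(1)$. This proves statement 1.

From $z$ to $z^*$, the cost of $e_0$ does not increase, and the cost of each stage arc falls from $\Lambda c(1+\zeta)$ to $\Lambda c(1)$. No population therefore loses. At $z^*$, an owner pays $\Lambda c(1)+\tau+1$ per unit. At $z$, she pays $\Lambda c(1+\zeta)+\tau+1$ on her own arc. Since $\Phi=0$ at $z$, a long route costs more than this by $\Lambda(1-\sigma-\zeta)c'(1+\zeta)-O(1/k)$, which is positive for large $k$. Every owner thus pays strictly less at $z^*$. This proves statement 2.\qed

\end{document}
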